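\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Spurious Attractors of Replay in Off-Policy\\ Trust Region Methods for Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks where a safe reinforcement learning (RL) method can settle when it trains on its own replay buffer.
Off-policy TRC and related methods combine the advantage of the current policy with the states of past policies, and shrink the trust region when the two differ.
Once the policy stops moving, the buffer catches up, so one might expect the same limits as in on-policy training.
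We show that this fails even with exact critics and exact importance weights.
For expectation constraints, we give a necessary and sufficient condition for a regular KKT point to be an attractor.
It yields a complete classification: replay can make such a point attract if and only if its number of ascent directions is even and its Hessian is not a positive multiple of the Fisher matrix.
In a seven-state example, the method starts from a strictly safe policy with an empty buffer and settles at the policy with the lowest return and the highest failure probability, at every risk level.
We also prove that the adaptive trust region of size $\delta$ keeps constraint violations at $O(\delta)$ for buffers of up to order $1/\delta$ epochs, and that this order is sharp.
A sufficiently strong KL penalty toward the buffer leaves exactly the local maxima as attractors.
\end{abstract}

\section{Introduction}
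\IEEEPARstart{S}{afe} reinforcement learning (RL) is often carried out with trust regions, because a small policy change has a predictable effect on both the return and the constraint \cite{schulman2015, achiam2017, kim2022trc}.
Fresh data are expensive on robots, so it is attractive to make these predictions from a replay buffer.
Kim and Oh \cite{kim2022off} developed this idea into \textit{off-policy TRC}.
Following Meng \textit{et al.} \cite{meng2022}, they average the advantage of the current policy over the states in the buffer.
They control the resulting error with an adaptive trust region, whose radius decreases as the policy leaves the buffer.

Their analysis concerns a single update with a given behavioral policy.
During training, however, the behavioral policies are the earlier iterates, so the buffer closes a feedback loop.
This loop looks harmless.
If the iterates settle, the buffer fills with nearly on-policy data and the bias disappears.
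On-policy gradient methods avoid strict saddle points and minima \cite{lee2016, zhang2020}, and it is natural to expect replay to inherit this property.

In this paper, we ask which policies the loop can actually be attracted to.
The bias does vanish at a stationary point, but the gradient vanishes at the same rate, and a trust region step normalizes whatever remains.
The bias can therefore decide stability, however small the trust region is.

We make three contributions.
First, we characterize the attractors, both inside the safe set and on its boundary, and determine exactly which Hessians they can have (Theorems \ref{thm:criterion} and \ref{thm:parity}).
Second, we find the order of the longest buffer for which the adaptive trust region is safe, and show that longer buffers can lead from a safe policy to the worst one (Theorems \ref{thm:safe} and \ref{thm:worst}).
Finally, we prove that two simple changes to the surrogate remove the spurious attractors (Corollary \ref{cor:remedy}).

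\section{RELATED WORK}

\subsection{Trust Regions with Replay}
Improvement bounds for one update from off-policy data appear in \cite{iwaki2017, meng2022, queeney2022}.
The surrogates of \cite{kim2022off} are reused for multiple constraints in \cite{kim2023sdac}, and trust regions that adapt to staleness have recently been proposed for asynchronous RL \cite{yang2026}.
One-step bounds do not determine which stationary points are stable.
Novati and Koumoutsakos \cite{novati2019} introduced a KL penalty toward the replayed policies and supported it with experiments.
Corollary \ref{cor:remedy} gives a guarantee for their penalty.

\subsection{Limits of Off-Policy Gradient Methods}
The closest negative result is due to Imani \textit{et al.} \cite{imani2018}, who showed that ignoring the shift in the state distribution can lead to a poor policy when states are aliased.
Our example also uses aliasing.
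Their behavioral policy is fixed, so the shift persists and moves the stationary points.
Here the stationary points are the true ones and the shift dies out.

The closest positive result is due to Lin \textit{et al.} \cite{lin2024}.
They proved that natural policy gradient with a fixed reuse window, vanishing step sizes, and occupancy ratios has the same limiting differential equation as its on-policy version.
Our results show that the stable points can change when steps are normalized and states are not reweighted, as in \cite{meng2022, kim2022off}.
We know of no earlier classification of the attractors of replay.

\subsection{Delayed Feedback}
In control theory, feedback of the difference between past and present states is known to stabilize unstable solutions without moving them \cite{pyragas1992, kokame2001, hassouneh2004}.
It is subject to a determinant obstruction called the odd-number limitation \cite{nakajima1997, kokame2001}.
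Replay turns out to be an unintended controller of this kind, and the necessity of our parity condition is the same obstruction.
Our criterion has the fast and slow form familiar from singular perturbation theory \cite{kokotovic1986}.
The trust region update is discontinuous and depends on the whole buffer, so we prove the criterion directly.

\section{BACKGROUND}

\subsection{Safe Reinforcement Learning}
We consider a finite constrained Markov decision process (CMDP) with reward $R$, cost $C\ge0$, and discount factor $\gamma\in(0,1)$.
The policies $\pi_\theta(a|s)$ are positive and smooth in $\theta\in\mathbb{R}^n$.
We write $J(\theta)$ and $J_C(\theta)$ for the expected discounted reward and cost, $A^\theta$ and $A_C^\theta$ for the advantages, and $d^\theta$ for the normalized discounted state distribution.
The problem is
\begin{equation}
\label{eq:problem}
\underset{\theta}{\mathrm{maximize}}\; J(\theta)\quad \mathbf{s.t.}\; J_C(\theta)\le d.
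\end{equation}

For a behavioral parameter $\vartheta$ and a current parameter $\theta$, the surrogate of \cite{meng2022, kim2022off} has gradient
\begin{equation}
\label{eq:field}
g(\vartheta,\theta):=\frac{1}{1-\gamma}\sum_{s,a}d^\vartheta(s)\nabla\pi_\theta(a|s)A^\theta(s,a).
\end{equation}
Define $b(\vartheta,\theta)$ in the same way from $A_C^\theta$.
By the policy gradient theorem, $g(\theta,\theta)=\nabla J(\theta)$ and $b(\theta,\theta)=\nabla J_C(\theta)$.
The Fisher matrix and the KL divergence are
\begin{align*}
F(\vartheta,\theta)&:=\E_{s\sim d^\vartheta,\,a\sim\pi_\theta}\left[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top\right],\\
\kappa(\vartheta,\theta)&:=\E_{s\sim d^\vartheta}\left[D_{\mathrm{KL}}(\pi_\vartheta(\cdot|s)\|\pi_\theta(\cdot|s))\right].
\end{align*}
We assume that the parameters are identifiable: $F\succ0$, and $\kappa(\vartheta,\theta)>0$ for $\vartheta\ne\theta$.
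Log-linear policies without redundant features satisfy this.

\subsection{Off-Policy TRC}
At epoch $k\ge1$, a buffer of length $L\le\infty$ holds the data of the last $n_k:=\min(k,L)$ policies, including $\theta_k$.
Let $\avg{\cdot}_k$ denote the average over their indices $j$.
Put $g_k:=\avg{g(\theta_j,\theta_k)}_k$, and define $b_k$, $F_k$, and $\kappa_k$ likewise.
The adaptive radius of \cite{kim2022off} is
\begin{equation}
\label{eq:radius}
\delta_k:=\delta+\kappa_k/2-\sqrt{\kappa_k(\delta+\kappa_k/4)},
\end{equation}
where $\delta\in(0,1]$.
The update is $\theta_{k+1}=\theta_k+\Delta_k$, where $\Delta_k$ solves
\begin{equation}
\label{eq:update}
\begin{aligned}
&\underset{\Delta}{\mathrm{maximize}}\; g_k^\top\Delta\\
&\mathbf{s.t.}\; J_C(\theta_k)+b_k^\top\Delta\le d,\quad \tfrac12\Delta^\top F_k\Delta\le\delta_k.
\end{aligned}
\end{equation}
If (\ref{eq:update}) is infeasible, a recovery step minimizes $b_k^\top\Delta$ over the ellipsoid.
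Ties are broken by the smallest $F_k$-norm.
We study this iteration with exact expectations and full steps.

This is the method of \cite{kim2022off} at risk level $\alpha=1$.
For $\alpha<1$, the constraint is the Gaussian formula for conditional value at risk (CVaR),
\begin{equation}
\label{eq:cvar}
J_C+\chi_\alpha\sqrt{J_S-J_C^2}\le d.
\end{equation}
Here $\chi_\alpha>0$ is a constant and $J_S$ is the second moment of the cost return.
The surrogate for $J_S$ uses the advantage $A_S$ of the squared cost return and weights time $t$ by $\gamma^{2t}$.
Our general theorems concern $\alpha=1$, where replay is the only source of bias.\footnote{For $\alpha<1$ there can be another source. Suppose that a sure cost $1$ is followed by a cost $1$ chosen with probability $p$. Then $J_S=1+(2\gamma+\gamma^2)p$, while its surrogate has slope $\gamma^2$ even on-policy. Thus \cite[Lemma 1]{kim2022off} does not hold in general, and we do not use it.}
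The example in Section \ref{sec:case} covers every $\alpha$.

\section{MAIN RESULTS}

We first describe the attractors of (\ref{eq:update}) and classify them.
We then bound the safe buffer length and show how to remove the spurious attractors.

\subsection{Replay Attractors}
We consider two kinds of KKT points $\theta^*$ of (\ref{eq:problem}).
\begin{itemize}
\item At an \textit{inactive} point, $J_C<d$ and $\nabla J=0$. We put $\lambda^*:=0$ and $T:=\mathbb{R}^n$.
\item At an \textit{active} point, $J_C=d$ and $\nabla J=\lambda^*\nabla J_C\ne0$ with $\lambda^*>0$. We put $T:=\nabla J_C(\theta^*)^\perp$ and assume $n\ge2$.
\end{itemize}
The iteration is invariant under affine changes of coordinates, so we take $\theta^*=0$ and $F(0,0)=I$.
Let $\Pi$ be the orthogonal projection onto $T$, and let $\ell:=g-\lambda^*b$.
Define the following operators on $T$:
\begin{equation}
\label{eq:matrices}
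\begin{aligned}
B&:=\Pi\,\partial_\theta\ell(0,0),\qquad K:=\Pi\,\partial_\vartheta\ell(0,0),\\
H&:=B+K=\Pi\,\nabla^2(J-\lambda^*J_C)(0).
\end{aligned}
\end{equation}
Thus $H$ is the reduced Hessian in Fisher units, and $B$ is the part of it that the method sees while the buffer is frozen.
The point is \textit{regular} if $H$ is invertible.
Its \textit{index} is the number of positive eigenvalues of $H$.
A regular KKT point is a local maximum of (\ref{eq:problem}) exactly when its index is zero.

Normalized steps can have length of order $\sqrt\delta$ arbitrarily close to $\theta^*$, so we measure convergence up to that scale.

\begin{definition}
\label{def:attractor}
A regular KKT point $\theta^*$ is a replay attractor if there are $a,r_0,\Gamma>0$ with the following property for $L=\infty$.
Let $\sqrt\delta\le r\le r_0$ and $k_0\ge\Gamma r^2/\delta$.
Load the buffer with any $\theta_1,\dots,\theta_{k_0}$ within distance $r$ of $\theta^*$, lying on $\{J_C=d\}$ if $\theta^*$ is active.
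Then, for all $k\ge k_0$,
\begin{equation}
\label{eq:attractor}
|\theta_k-\theta^*|\le\Gamma\left(r(k_0/k)^a+\sqrt\delta\right).
\end{equation}
\end{definition}

This is exponential stability in $\log k$, the time scale on which a growing buffer changes.
The condition on $k_0$ has a natural scale, since the method needs at least order $r^2/\delta$ epochs to travel a distance $r$ (Lemma \ref{lem:basic}).
Finite buffers and empty initial buffers are treated in Lemma \ref{lem:capture} and Theorem \ref{thm:worst}.

Recall that a matrix is \textit{Hurwitz} if all its eigenvalues have negative real parts.

\begin{theorem}
\label{thm:criterion}
A regular KKT point is a replay attractor if and only if both $B$ and $N:=-B^{-1}H$ are Hurwitz.
\end{theorem}

Appendix \ref{app:criterion} contains the proof.
When $B$ is Hurwitz, the policy quickly approaches $(I+N)\bar\theta$, where $\bar\theta$ is the mean parameter in the buffer.
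The mean then drifts with velocity $N\bar\theta$ in logarithmic time.
Neither condition requires $H$ to be negative definite.
Both are open conditions, so an attractor survives small perturbations of the CMDP.

\subsection{Which Points Can Attract}

\begin{theorem}
\label{thm:parity}
Let $H$ be an invertible symmetric matrix.
Some finite CMDP and policy class have a replay attractor with reduced Hessian $H$ if and only if
\begin{enumerate}
\item the number of positive eigenvalues of $H$ is even, and
\item $H$ is not a positive multiple of the identity.
\end{enumerate}
In that case, two decision steps and a log-linear policy suffice.
\end{theorem}

See Appendix \ref{app:parity} for the proof.
A saddle point with exactly one ascent direction is thus never a replay attractor, and a one-parameter example cannot show the phenomenon.
With two parameters, a strict \textit{minimum} of the return can be an attractor whenever its two curvatures differ.

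\subsection{Safe Buffer Length}
The radius (\ref{eq:radius}) keeps the prediction error of each step at $O(\delta)$.
However, it also weakens the steps that must correct this error.
The next theorem gives a range in which correction wins.

\begin{theorem}
\label{thm:safe}
Let $\Theta$ be compact, with $\nabla J_C\ne0$ on $\Theta\cap\{J_C=d\}$.
There are $c,\Gamma>0$ such that the following holds whenever $L\delta\le c$.
If a run starts from a feasible $\theta_1$ with an empty buffer and stays in $\Theta$, then it never needs a recovery step, and
\begin{equation*}
J_C(\theta_k)\le d+\Gamma\delta\quad\text{for all }k.
\end{equation*}
Moreover, for some $k\le\Gamma/\delta$ and $\lambda\in[0,\Gamma]$,
\begin{equation*}
|\nabla(J-\lambda J_C)(\theta_k)|\le\Gamma\sqrt{L\delta},\quad \lambda|J_C(\theta_k)-d|\le\Gamma\delta.
\end{equation*}
\end{theorem}

Appendix \ref{app:safe} gives the proof.
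Within this range, the violation bound does not depend on $L$.
Section \ref{sec:case} shows that the bound can fail for every $L\ge1/\delta$.

\subsection{Removing Spurious Attractors}
The proof of Theorem \ref{thm:criterion} uses only that $g$ and $b$ are smooth and equal the true gradients when $\vartheta=\theta$.
It therefore applies to modified surrogates.

\begin{corollary}
\label{cor:remedy}
Let $\theta^*$ be a regular KKT point.
\begin{enumerate}
\item Replace $A^\theta$ and $A^\theta_C$ in $g$ and $b$ by the behavioral advantages $A^\vartheta$ and $A_C^\vartheta$. If $\theta^*$ is then a replay attractor, it is a local maximum.
\item Instead, replace $g$ by $g-\beta\nabla_\theta\kappa$, where $B+B^\top\prec2\beta I$. Then $\theta^*$ is a replay attractor if and only if it is a local maximum.
\end{enumerate}
For log-linear policies, the condition in 2) holds whenever
\begin{equation*}
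\beta>\frac{2}{(1-\gamma)^{3/2}}\max_{s,a}\left|A^{\theta^*}(s,a)-\lambda^*A_C^{\theta^*}(s,a)\right|.
\end{equation*}
\end{corollary}

The proof is in Appendix \ref{app:remedy}.
The first part identifies the cause of the spurious attractors, which is the pairing of old states with a \textit{fresh} critic.
The second part keeps the fresh critic and does not move any KKT point.

\section{CASE STUDY}
\label{sec:case}

We now construct CMDPs that realize every pair $(H,B)$.
We use them to show that a spurious attractor can be reached from an empty buffer of finite length.

\subsection{Setup}
Fix $n\times n$ matrices $H=H^\top$ and $B$, and put $K:=H-B$.
An action is a pair $(y,z)\in\{\pm1\}^n\times\{\pm1\}^n$, and at every state
\begin{equation*}
\pi_\theta(y,z)\propto\exp\left(\theta^\top(y+z)\right).
\end{equation*}
Thus $y$ and $z$ are independent with mean $m(\theta):=\tanh\theta$, taken coordinatewise.
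With $\Sigma(\theta):=\mathrm{diag}(1-m_i^2)$, the Fisher matrix is $2\Sigma(\theta)$.

From the initial state, the action $(y,z)$ leads to a state labeled $y$.
There, the action $(y',z')$ leads to an absorbing failure state with probability $1/4-\varepsilon q$, and otherwise to an absorbing safe state, where
\begin{equation}
\label{eq:q}
q:=y'^\top\left(\tfrac12H-K\right)z'+y'^\top Ky.
\end{equation}
We fix $\varepsilon>0$ so that $\varepsilon|q|\le1/8$ always.
Entering the failure state costs $1$, all other costs are zero, and $R=-C$.
Then
\begin{equation}
\label{eq:exampleJ}
J_C(\theta)=-J(\theta)=\gamma\left(\tfrac14-\tfrac\varepsilon2m(\theta)^\top Hm(\theta)\right).
\end{equation}
Apart from a factor $\gamma\varepsilon\Sigma(\theta)$, the first step contributes $K^\top m(\theta)$ to (\ref{eq:field}), and the second contributes $(H-K-K^\top)m(\theta)+Km(\vartheta)$.
Hence
\begin{equation}
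\label{eq:exampleg}
g(\vartheta,\theta)=\gamma\varepsilon\Sigma(\theta)\left(Bm(\theta)+Km(\vartheta)\right).
\end{equation}
For large $d$, the origin is an inactive KKT point, and its matrices (\ref{eq:matrices}) are the prescribed ones multiplied by $\gamma\varepsilon/2$.

The iterates in this CMDP depend on neither $\alpha$ nor $d$.
Indeed, the cost return is $\gamma$ times the failure indicator, so $A_S=\gamma A_C$ at the first step and $A_S=A_C$ at the second.
The surrogate for $J_S$ is therefore $\gamma$ times the surrogate $u$ for $J_C$.
The surrogate for (\ref{eq:cvar}) is $u+\chi_\alpha\sqrt{\gamma u-u^2}$, which has positive derivative on $(0,\gamma/2)$.
So the constraint gradient is always a negative multiple of $g_k$.
Both the update and the recovery step then coincide with the unconstrained step.

\subsection{Comparison with On-Policy Training}
Take $n=2$, which gives seven states, and
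\begin{equation}
\label{eq:numbers}
H=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad
B=600\begin{pmatrix}1&-3\\1&-2\end{pmatrix}.
\end{equation}
By (\ref{eq:exampleJ}), the origin is the unique policy in the class with the lowest return, the highest failure probability, and the highest value of (\ref{eq:cvar}).

For $L=1$, each step is a positive multiple of $H\tanh\theta_k$.
On-policy training from any $\theta_1\ne0$ therefore lowers the failure probability at every epoch, for every $\delta$.
Replay changes the outcome.

\begin{theorem}
\label{thm:worst}
For the CMDP (\ref{eq:numbers}), there are $c,\Gamma>0$ such that the following holds for all $\alpha$ and $d$, all $\delta\le c$, and all $L$ with $\Gamma\le L\le\infty$.
Every run that starts with an empty buffer and
\begin{equation*}
|\theta_1|\le c\min\{1,\sqrt{L\delta}\}
\end{equation*}
stays in the unit ball and satisfies $\limsup_k|\theta_k|\le\Gamma\sqrt\delta$.
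\end{theorem}

The proof is in Appendix \ref{app:worst}.
To see that Theorem \ref{thm:safe} is sharp, take $|\theta_1|=c$ and $J_C(\theta_1)<d<J_C(0)$, and let $\Theta$ be the unit ball.
The initial policy is strictly safe, and $\nabla J_C$ vanishes only at the origin.
Yet for every small $\delta$ and every $L\ge1/\delta$, all late iterates violate the constraint by at least $(J_C(0)-d)/2$.
This margin is independent of $\delta$ and $L$.
Meanwhile $\limsup_k\kappa_k=O(\delta)$, so the measured distribution shift is eventually comparable to that of one on-policy update.

\subsection{Gaussian Policies}
With Gaussian policies, the attraction becomes global.
Draw $y$ and $z$ independently from $\mathcal N(\theta,I)$, pay the reward (\ref{eq:q}) at the second step, and drop the constraint.
Then $g=\gamma(B\theta+K\vartheta)$, $F=2I$, and $\kappa=|\vartheta-\theta|^2$.
The linearization in the appendix is now exact on the whole plane, so its remainder terms and the smallness conditions that control them disappear.
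With (\ref{eq:numbers}) and $L=\infty$, the same proof gives $\limsup_k|\theta_k|\le\Gamma\sqrt\delta$ from \textit{every} initial policy.
The return is $\frac\gamma2\theta^\top H\theta$, so the method settles at the minimum of the convex function that it is meant to maximize.

\section{CONCLUSIONS}

Replay leaves the stationary points of a trust region method in place but can change which of them attract.
The Hessian of an attractor is restricted only by the parity of its index and by the exclusion of isotropic minima.
The adaptive trust region of off-policy TRC protects the constraint for buffers of up to order $1/\delta$ epochs, and no further in general.
A KL penalty toward the buffer restores the correct attractors.
These results assume exact expectations and no line search, and our constants are not optimized.
They do not say how often spurious attractors occur with neural policies.

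\appendix

Constants hidden in $O(\cdot)$, $\lesssim$, and $\asymp$, and constants written $c$ or $c_i$, depend only on the CMDP, the policy class, and the compact set or KKT point under study.

\subsection{Preliminary}
Let $D_k^2:=\avg{|\theta_j-\theta_k|^2}_k$.

\begin{lemma}
\label{lem:basic}
While the iterates lie in a fixed compact set, the following hold.
\begin{enumerate}
\item $|\Delta_k|\lesssim\sqrt{\delta_k}\asymp\delta/(\sqrt\delta+D_k)$.
\item $|b_k-\nabla J_C(\theta_k)|\lesssim D_k$ and
\begin{equation}
\label{eq:onestep}
|J_C(\theta_{k+1})-J_C(\theta_k)-b_k^\top\Delta_k|\le c_0\delta.
\end{equation}
The same bounds hold for $g_k$ and $J$.
\item If the buffer starts empty, then $D_k^2\lesssim n_k\delta$, and $|\theta_k-\theta_1|\lesssim\sqrt{k\delta}$ for $k\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identifiability and compactness give $F_k\asymp I$ and $\kappa_k\asymp D_k^2$.
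By (\ref{eq:radius}),
\begin{equation*}
\sqrt{\delta_k}=\delta\big/\big(\sqrt{\delta+\kappa_k/4}+\sqrt{\kappa_k}/2\big),
\end{equation*}
which proves 1).
In particular,
\begin{equation}
\label{eq:product}
2D_k|\Delta_k|+|\Delta_k|^2\le c_1\delta.
\end{equation}
The maps $g$ and $b$ are Lipschitz in $\vartheta$, so 2) follows from Taylor's theorem and (\ref{eq:product}).

The newest entry contributes zero to $D_{k+1}$, so
\begin{equation*}
D_{k+1}^2\le\avg{|\theta_j-\theta_{k+1}|^2}_k\le(D_k+|\Delta_k|)^2\le D_k^2+c_1\delta.
\end{equation*}
Since $D_1=0$, we get $D_k^2\le c_1k\delta$.
Suppose that $D_k^2>2c_1L\delta$.
Then $k>2L$, and $D_j^2>c_1L\delta$ for $k-L\le j\le k$.
By (\ref{eq:product}), each of these steps has length at most $\sqrt{c_1\delta/L}$.
Hence $D_k^2\le c_1L\delta$, a contradiction.

Finally, let $\bar\theta_k:=\avg{\theta_j}_k$.
For $2\le k\le L$, we have $|\theta_k-\bar\theta_k|\le D_k\lesssim\sqrt{k\delta}$ and $\bar\theta_k-\bar\theta_{k-1}=(\theta_k-\bar\theta_k)/(k-1)$.
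Summing over $k$ proves the last claim.
\end{proof}

Now fix a regular KKT point and a small $\rho_0>0$, and assume $\sqrt\delta\le\rho_0$.
Call $\theta$ \textit{admissible} if $|\theta|\le\rho_0$ and, in the active case, $|J_C(\theta)-d|\le c_0\delta$.
Here $c_0$ is taken for the unit ball.
Put
\begin{align*}
x_k&:=\Pi\theta_k,\qquad \bar x_k:=\avg{x_j}_k,\qquad u_k:=Bx_k+K\bar x_k,\\
\sigma_k^2&:=|x_k|^2+\avg{|x_j|^2}_k+\delta.
\end{align*}
Expanding $J_C$ at the origin shows that an admissible $\theta_j$ satisfies
\begin{equation}
\label{eq:normal}
|\theta_j-x_j|\lesssim|x_j|^2+\delta.
\end{equation}

\begin{lemma}
\label{lem:local}
Suppose that all policies in the buffer are admissible.
Then $|\Delta_k|\lesssim\sqrt\delta$, and in the active case $|J_C(\theta_{k+1})-d|\le c_0\delta$.
Moreover, there is $c_2$ such that $|u_k|\ge c_2\sigma_k^2$ implies
\begin{equation}
\label{eq:local}
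x_{k+1}-x_k=\eta_k\left(u_k+O(\sigma_k^2)\right),
\end{equation}
with $\eta_k\gtrsim\delta/\sigma_k^2$ and $|x_{k+1}-x_k|\gtrsim\delta/\sigma_k$.
\end{lemma}

\begin{proof}
By (\ref{eq:normal}), $D_k\lesssim\sigma_k$, so $\delta/\sigma_k\lesssim\sqrt{\delta_k}\le\sqrt\delta$.
Also $F_k$, $g_k$, and $b_k$ are within $O(\sigma_k)$ of $I$, $\nabla J(0)$, and $\nabla J_C(0)$.

In the inactive case, the linear constraint in (\ref{eq:update}) is slack, and we put $\Pi_k:=I$.

In the active case, let $\Delta^0$ maximize $g_k^\top\Delta$ over the ellipsoid alone.
Since $\lambda^*>0$, we have $b_k^\top\Delta^0\gtrsim\sqrt{\delta_k}$, so $b_k^\top\Delta^0>c_0\delta$ for small $\rho_0$.
Thus $\Delta^0$ violates the linear constraint and $-\Delta^0$ satisfies it.
So (\ref{eq:update}) is feasible and its linear constraint holds with equality at the optimum.
Now (\ref{eq:onestep}) gives the bound on $J_C(\theta_{k+1})$.
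Let $\Pi_k=\Pi+O(\sigma_k)$ be the $F_k$-orthogonal projection onto $\ker b_k^\top$.
The equality constraint fixes $(I-\Pi_k)\Delta_k=O(\delta)$, which is small compared with $\sqrt{\delta_k}$.

In both cases, the remaining radius is spent in the direction
\begin{equation*}
v_k:=\Pi_kF_k^{-1}g_k=\Pi_kF_k^{-1}(g_k-\lambda^*b_k)=u_k+O(\sigma_k^2).
\end{equation*}
The last equality uses $\ell(0,0)=0$, Taylor's theorem, and (\ref{eq:normal}).
If $|u_k|\ge c_2\sigma_k^2$ with $c_2$ large, then $v_k\ne0$ and $\Delta_k=\eta_kv_k+O(\delta)$, where $\eta_k|v_k|\asymp\sqrt{\delta_k}$.
Since $|v_k|\lesssim\sigma_k$, we get $\eta_k\gtrsim\delta/\sigma_k^2$.
The $O(\delta)$ term is therefore $\eta_kO(\sigma_k^2)$, which proves (\ref{eq:local}).
For large $c_2$, the right side of (\ref{eq:local}) has length $\asymp\eta_k|v_k|\gtrsim\delta/\sigma_k$.
\end{proof}

By this lemma and (\ref{eq:normal}), admissibility persists as long as $|x_k|$ and $\sqrt\delta$ are small compared with $\rho_0$.
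We use this without further comment.

For the next two lemmas, assume that $B$ is Hurwitz.
Choose $P\succ0$ with $PB+B^\top P\prec0$, and let $\|x\|^2:=x^\top Px$.
Put
\begin{equation*}
M:=I+N,\quad e_k:=x_k-M\bar x_k,\quad e_k^+:=x_{k+1}-M\bar x_k.
\end{equation*}
Then $u_k=Be_k$, and
\begin{align}
e_{k+1}&=e_k^+-M(\bar x_{k+1}-\bar x_k),\label{eq:fast}\\
\bar x_{k+1}&=\bar x_k+\frac{N\bar x_k+e_k^+}{k+1}\qquad(k<L).\label{eq:slow}
\end{align}

\begin{lemma}
\label{lem:track}
If all policies in the buffer are admissible, then
\begin{equation*}
\|e_k^+\|\le\max\left\{\|e_k\|-c_3\delta/\sigma_k,\;c_4(\sqrt\delta+\sigma_k^2)\right\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $h:=|x_{k+1}-x_k|\lesssim\sqrt\delta$, and let $c_5$ be large.
If $\|e_k\|\le c_5(\sqrt\delta+\sigma_k^2)$, the second bound holds.
Otherwise (\ref{eq:local}) applies, and its error term is small compared with $Be_k$.
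Hence $e_k^\top P(x_{k+1}-x_k)\le-2ch\|e_k\|$ for some $c>0$.
For large $c_5$, this gives
\begin{equation*}
\|e_k^+\|^2\le\|e_k\|^2-4ch\|e_k\|+O(h^2)\le(\|e_k\|-ch)^2
\end{equation*}
and $\|e_k\|\ge ch$.
Finally, $h\gtrsim\delta/\sigma_k$.
\end{proof}

\begin{lemma}
\label{lem:capture}
Suppose that either (i) $L=\infty$ and $N$ is Hurwitz, or (ii) $M$ has spectral radius less than one.
There are $a,r_0,\Gamma>0$, independent of $L$, with the following property.
Let $\sqrt\delta\le r\le r_0$ and $\Gamma r^2/\delta\le k_0\le L$.
If $\theta_1,\dots,\theta_{k_0}$ are admissible with $|x_j|\le r$, then $|\theta_k|\le\Gamma(rw_k+\sqrt\delta)$ for all $k\ge k_0$, where
\begin{equation*}
w_k:=\begin{cases}(k_0/k)^a,&k\le L,\\ w_Le^{-a(k-L)/L},&k>L.\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
Choose a norm $\|\cdot\|_*$ and $\nu\in(0,1/2)$ as follows.
In case (i), $\|I+tN\|_*\le1-2\nu t$ for all small $t>0$.
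In case (ii), $\|M\|_*\le1-2\nu$.
We will choose $a\le1/4$ and $\epsilon$ small, then $\Lambda$ large, then $r_0$ small, and finally $\Gamma$ large.
Hidden constants do not depend on these choices.

Put $U_k:=\Lambda(rw_k+\sqrt\delta)$ for $k\ge1$.
We have $w_{k+1}\ge(1-a/n_k)w_k$.
If $j$ is the $i$th oldest index in the buffer, then $w_j\le e^a(n_k/i)^aw_k$.
Therefore
\begin{equation}
\label{eq:U}
U_{k+1}\ge(1-a/n_k)U_k,\qquad \avg{U_j^2}_k^{1/2}\le\omega U_k,
\end{equation}
where $\omega:=e^a/\sqrt{1-2a}$ tends to one as $a\to0$.

We prove by induction on $k\ge k_0$ that
\begin{equation}
\label{eq:induction}
\|\bar x_k\|_*\le U_k,\qquad\|e_k\|\le\epsilon U_k.
\end{equation}
This holds at $k_0$ for large $\Lambda$.
Suppose that it holds up to $k$.
Then $|x_j|\lesssim\min\{U_j,\Lambda r\}$ for all $j\le k$.
So the buffer is admissible, and $\sigma_k\lesssim U_k\le2\Lambda r$ by (\ref{eq:U}).

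\textit{The tracking error.}
The second term in Lemma \ref{lem:track} is $O(1/\Lambda+\Lambda r_0)U_k\le\epsilon U_k/2$.
Also $\epsilon U_k/2\ge\sqrt\delta\ge\delta/r$ once $\epsilon\Lambda\ge2$.
Hence
\begin{equation}
\label{eq:gain}
\|e_k^+\|\le\epsilon U_k-c\delta/(\Lambda r).
\end{equation}
Since $n_k\ge k_0$, both $|\bar x_{k+1}-\bar x_k|$ and $U_k-U_{k+1}$ are $O(\Lambda r/k_0)=O(\Lambda\delta/(\Gamma r))$.
For large $\Gamma$, (\ref{eq:fast}) and (\ref{eq:gain}) give $\|e_{k+1}\|\le\epsilon U_{k+1}$.

\textit{The mean in case (i).}
By (\ref{eq:slow}) and (\ref{eq:gain}),
\begin{equation*}
\|\bar x_{k+1}\|_*\le\left(1-\frac{2\nu-O(\epsilon)}{k+1}\right)U_k.
\end{equation*}
This is at most $U_{k+1}$ for small $\epsilon$ and $a$.

\textit{The mean in case (ii).}
For $k_0<j\le k+1$, we have $x_j=M\bar x_{j-1}+e_{j-1}^+$.
So, for small $\epsilon$ and $a$,
\begin{equation*}
\|x_j\|_*\le(1-2\nu+O(\epsilon))U_{j-1}\le(1-\nu)U_j.
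\end{equation*}
For large $\Lambda$, the bound $\|x_j\|_*\le(1-\nu)U_j$ also holds for $j\le k_0$.
Averaging gives $\|\bar x_{k+1}\|_*\le(1-\nu)\omega U_{k+1}\le U_{k+1}$.

This proves (\ref{eq:induction}), and (\ref{eq:normal}) then gives $|\theta_k|\lesssim U_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}
\label{app:criterion}
\begin{proof}
Sufficiency is Lemma \ref{lem:capture}(i).
For necessity, assume (\ref{eq:attractor}), where we may take $a\le1/2$.
All runs below are then admissible and have $\sigma_k\lesssim r$.
In the active case, $\{J_C=d\}$ is locally a graph over $T$.
So in either case we may prescribe the initial projections $x_j$ freely, subject to $|x_j|\le r/2$.

\textit{Step 1: $B$ is Hurwitz.}
Suppose that $p^*B=\zeta p^*$ with $|p|=1$ and $\mathrm{Re}\,\zeta\ge0$, and put $z_k:=p^*x_k$.
Take $r$ small and $\delta=r^2$, so that $\eta_k\gtrsim1$ in (\ref{eq:local}).
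Fix an integer $\tau$, and take $k_0$ so large that $\bar x_k$ moves by at most $r^2$ in $\tau$ steps.

If $\zeta\ne0$, load $x_j=0$ for $j<k_0$, and choose $x_{k_0}$ with $|z_{k_0}|\ge r/3$.
For large $k_0$, $\bar x_k=O(r^2)$ during the next $\tau$ steps.
While $|z_k|\ge r/3$, we have $|u_k|\gtrsim r$, and (\ref{eq:local}) gives
\begin{equation*}
z_{k+1}=(1+\eta_k\zeta)z_k+\eta_kO(r^2).
\end{equation*}
Since $\eta_k\gtrsim1$, we have $|1+\eta_k\zeta|\ge(1+\eta_k^2|\zeta|^2)^{1/2}\ge1+c\eta_k$.
Thus $|z_{k+1}|-|z_k|\gtrsim r$ at each of these steps.

If $\zeta=0$, take $p$ real.
As $H$ is invertible, we can load every $x_j$ with a vector $y$ such that $p^\top Hy\gtrsim r$.
Then $p^\top u_k=p^\top H\bar x_k\gtrsim r$, so $z_{k+1}-z_k\gtrsim r$ at each of the $\tau$ steps.

The constants do not depend on $\tau$.
For large $\tau$, both cases contradict $|z_k|\lesssim r$.

\textit{Step 2: $N$ is Hurwitz.}
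Suppose that $p^*N=\zeta p^*$ with $|p|=1$ and $\mathrm{Re}\,\zeta\ge0$.
Take $r$ small, $\delta=r^4$, and $k_0\ge r^{-3}$.
Choose $y$ with $|y|,|My|\le r/2$ and $|p^*y|\gtrsim r$.
Load $x_j=y$ for $j<k_0$ and $x_{k_0}=My$, so that $e_{k_0}=O(r^4)$.

In Lemma \ref{lem:track}, the decrement is $\gtrsim r^3$ and the second term is $O(r^2)$.
The last term of (\ref{eq:fast}) is $O(r^4)$.
By induction, $e_k^+=O(r^2)$ for all $k\ge k_0$.
Since $|1+\zeta/(k+1)|\ge1$, (\ref{eq:slow}) gives, for every integer $\tau\ge2$,
\begin{equation*}
|p^*\bar x_{\tau k_0}|\ge cr-O(r^2\log\tau).
\end{equation*}
Averaging (\ref{eq:attractor}) gives $|\bar x_{\tau k_0}|\lesssim r\tau^{-a}+r^2$.
These bounds conflict when $\tau$ is large and $r$ is then taken small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:parity}}
\label{app:parity}
We use Sourour's theorem \cite{sourour1986}.
Let $X$ be an invertible $n\times n$ matrix over a field, and suppose that $X$ is not a multiple of the identity.
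If field elements $\beta_i$ and $\gamma_i$ satisfy $\prod_{i=1}^n\beta_i\gamma_i=\det X$, then $X=YZ$ for matrices $Y$ and $Z$ over that field with eigenvalues $(\beta_i)$ and $(\gamma_i)$, respectively.

\begin{proof}
At an attractor, $-H=BN$ with both factors Hurwitz.
Two real Hurwitz matrices of the same size have determinants of the same sign.
Hence $\det(-H)>0$, which means that the index is even.
If $H=hI$ with $h>0$, then the eigenvalues of $N=-hB^{-1}$ have positive real parts, which is impossible.

Conversely, assume 1) and 2).
If $H$ is a multiple of the identity, it is a negative one, and we take $B=H$ and $N=-I$.
Otherwise, apply Sourour's theorem over $\mathbb{R}$ to $X=-H$, with all $2n$ eigenvalues equal to $-\det(-H)^{1/(2n)}$.
This gives $-H=BN$ with $B$ and $N$ Hurwitz.
The CMDP of Section \ref{sec:case}, with large $d$ and the reward multiplied by $2/(\gamma\varepsilon)$, has exactly these matrices at the origin.
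Theorem \ref{thm:criterion} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:safe}}
\label{app:safe}
\begin{proof}
Put $s:=\sqrt{L\delta}$, which we may take small.
By Lemma \ref{lem:basic}, $D_k\lesssim s$ and $\sqrt{\delta_k}\gtrsim\delta/s$.
By compactness, there is $m_0>0$ such that $|\nabla J_C|\ge m_0$ on the strip $\{\theta\in\Theta:|J_C-d|\le m_0\}$.
When $\theta_k$ is in the strip, $|b_k|\ge m_0/2$.
The minimum of $b_k^\top\Delta$ over the ellipsoid is then at most $-c\delta/s<-2c_0\delta$.

Suppose that $J_C(\theta_k)\le d+c_0\delta$.
Either $\theta_k$ is in the strip, or $J_C(\theta_k)<d-m_0$.
In both cases (\ref{eq:update}) is strictly feasible, and (\ref{eq:onestep}) gives $J_C(\theta_{k+1})\le d+c_0\delta$.
The first claim follows by induction.

Whenever $g_k^\top\Delta_k>2c_0\delta$, the return rises by at least $c_0\delta$.
Since $J$ is bounded, some $k\lesssim1/\delta$ has $g_k^\top\Delta_k\le2c_0\delta$.
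Strong duality for (\ref{eq:update}) gives $\lambda\ge0$ with
\begin{equation*}
g_k^\top\Delta_k=\sqrt{2\delta_k}\,\big|F_k^{-1/2}(g_k-\lambda b_k)\big|+\lambda(d-J_C(\theta_k)).
\end{equation*}
The last term is at least $-\lambda c_0\delta$, so
\begin{equation*}
|g_k-\lambda b_k|\lesssim(1+\lambda)s,\quad\lambda|J_C(\theta_k)-d|\lesssim(1+\lambda)\delta.
\end{equation*}
The first inequality bounds $\lambda$ inside the strip, and the second bounds it outside.
By Lemma \ref{lem:basic}, replacing $g_k$ and $b_k$ by the true gradients adds an error $O(s)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:remedy}}
\label{app:remedy}
\begin{proof}
Neither modification changes $H$.
Let $\tilde B$ be the modified matrix, and suppose that $\tilde B+\tilde B^\top\prec0$.
Then $\tilde B$ is Hurwitz, and $\tilde N:=-\tilde B^{-1}H$ satisfies
\begin{equation*}
(-H)\tilde N+\tilde N^\top(-H)=H(\tilde B^{-1}+\tilde B^{-\top})H\prec0.
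\end{equation*}
By Lyapunov's theorem, $\tilde N$ is Hurwitz if and only if $H\prec0$.

In 2), $\nabla_\theta\kappa$ vanishes when $\vartheta=\theta$, and $\nabla^2_\theta\kappa(0,0)=I$.
So $\tilde B=B-\beta I$, and Theorem \ref{thm:criterion} gives the claim.

In 1), write $A:=A^{\theta^*}-\lambda^*A_C^{\theta^*}$.
Then $\tilde B$ is the symmetric operator
\begin{equation*}
H_0:=\frac{1}{1-\gamma}\Pi\sum_{s,a}d^{\theta^*}(s)\nabla^2\pi_{\theta^*}(a|s)A(s,a)
\end{equation*}
on $T$.
At an attractor it is Hurwitz, hence negative definite, and therefore $H\prec0$.

It remains to bound $\beta$.
Differentiating the performance difference identity \cite{kakade2002} twice gives the known decomposition $H=H_0+K+K^\top$ \cite{furmston2016}.
Thus $B=H_0+K^\top$.
For a unit vector $v\in T$, put $\psi:=v^\top\nabla\log\pi_{\theta^*}(a|s)$ and $\varphi:=v^\top\nabla\log d^{\theta^*}(s)$.
For log-linear policies, $\nabla^2\log\pi$ does not depend on $a$, and $A$ has mean zero at each state.
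Hence, with $s\sim d^{\theta^*}$ and $a\sim\pi_{\theta^*}$,
\begin{equation*}
(1-\gamma)v^\top Bv=\E[\psi^2A]+\E[\varphi\psi A],\qquad\E[\psi^2]=1.
\end{equation*}
Let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$.
Then $\varphi(s)=\E[\sum_{t<\tau}\psi_t\mid s_\tau=s]$, where $\psi_t$ is the score at time $t$.
These scores are martingale differences, so Jensen's inequality gives
\begin{equation*}
\E[\varphi^2]\le\sum_{t\ge0}\gamma^{t+1}\E[\psi_t^2]=\frac{\gamma}{1-\gamma}.
\end{equation*}
By Cauchy--Schwarz, $v^\top Bv\le2\max|A|/(1-\gamma)^{3/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:worst}}
\label{app:worst}
\begin{proof}
The iterates are those of the unconstrained method, so we use the inactive case with $x=\sqrt2\,\theta$.
For (\ref{eq:numbers}), we have
\begin{equation*}
N=\frac1{600}\begin{pmatrix}2&-12\\1&-4\end{pmatrix},\quad\text{and we take}\quad
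P=\begin{pmatrix}6&-7\\-7&11\end{pmatrix}.
\end{equation*}
Then $PB+B^\top P=-1200I$, and the eigenvalues of $P$ lie in $[1,16]$.
So $B$ is Hurwitz and $\|N\|\le4\cdot13/600<1/10$.
The eigenvalues of $N$ are $(-1\pm i\sqrt3)/600$, so $M$ has spectral radius less than one.
It suffices to reach the hypothesis of Lemma \ref{lem:capture}(ii).

Put $r_1:=\max\{|x_1|,\sqrt\delta\}$, $k_1:=\lceil r_1^2/\delta\rceil$, and $k_0:=\tau k_1$, where $\tau$ is a large integer chosen below.
Given $\tau$, we choose the constants $c$ and $\Gamma$ of the theorem so that $r_1$ is small and $k_0\le L$.
This is possible because $k_1\le2\max\{2c^2L,1\}$.

By part 3) of Lemma \ref{lem:basic}, $|x_k|\lesssim r_1$ for $k\le k_1$ as long as the run stays in the unit ball.
Steps have length $O(\sqrt\delta)$, so it cannot leave the ball during this period.

For $k_1\le k\le k_0$, put $V_k:=\Lambda r_1(k/k_1)^{1/4}$.
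We claim that
\begin{equation*}
\|\bar x_k\|\le V_k,\qquad\|e_k\|\le V_k/8.
\end{equation*}
This holds at $k_1$ for a large $\Lambda$ independent of $\tau$.
If it holds up to $k$, then $\sigma_k\lesssim V_k$.
The second term in Lemma \ref{lem:track} is then $O(1/\Lambda+\Lambda\tau^{1/4}r_1)V_k\le V_k/8$, so $\|e_k^+\|\le V_k/8$.
By (\ref{eq:slow}),
\begin{equation*}
\|\bar x_{k+1}\|\le\left(1+\frac{1/10+1/8}{k+1}\right)V_k\le V_{k+1}.
\end{equation*}
By (\ref{eq:fast}) and (\ref{eq:slow}),
\begin{equation*}
e_{k+1}=\frac{k}{k+1}e_k^+-\frac{Ne_k^++MN\bar x_k}{k+1}.
\end{equation*}
The last numerator has norm at most $(1/80+11/100)V_k\le V_k/8$.
Hence $\|e_{k+1}\|\le V_{k+1}/8$, which proves the claim.

Thus $|x_j|\le r:=c_6\Lambda\tau^{1/4}r_1$ for all $j\le k_0$, and
\begin{equation*}
k_0\delta/r^2\ge\sqrt\tau/(c_6\Lambda)^2.
\end{equation*}
For large $\tau$, and then small $r_1$, Lemma \ref{lem:capture}(ii) applies.
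It keeps the run in the unit ball, and since $w_k\to0$, it gives $\limsup_k|\theta_k|\lesssim\sqrt\delta$.
\end{proof}

\end{document}
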